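# Sharp Scaling Laws for the Implicit Regularization of One-Layer Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Training the key and query matrices of a softmax attention layer separately biases their product toward the solution of a nuclear norm support vector machine (SVM). We determine how well this solution generalizes. Consider $n$ Gaussian sequences in dimension $d$, whose optimal tokens are chosen by a teacher of rank $r$, and a head of dimension $d_e$. Up to logarithmic factors, the test error is
$$\min\Big\{\frac{d_ed}{n},\ \Big(\frac{rd}{n}\Big)^{2/3}+\Big(\frac{r^2}{n}\Big)^{1/5}+\Big(\frac r{d_e}\Big)^{1/2}\Big\}.$$
For wide heads, our upper and lower bounds match up to constants. Separate training therefore learns from about $rd$ samples, while a combined weight matrix needs $d^2$. However, the learned matrix is far from low-rank, the learning curve has a slow dimension-free phase, and the error peaks at an intermediate head dimension even for clean labels. We also obtain matching bounds under label noise, where the model overfits benignly. The proofs are nonasymptotic and treat the rank-one measurements of attention directly.

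## 1 Introduction

An attention head in a transformer compares tokens through the product $W=KQ^\top$ of a key matrix and a query matrix (Vaswani et al., 2017). The inner dimension of this product limits the rank of $W$. Even when it imposes no limit, training the two factors selects a different solution from training $W$ itself.

A recent line of work describes these solutions by SVMs that separate the optimal token of each sequence from the other tokens (Tarzanagh et al., 2023a,b). Training $W$ corresponds to a Frobenius norm objective, and training $(K,Q)$ corresponds to a nuclear norm objective. Sheen, Chen, Wang and Zhou (2024) proved the latter statement for gradient flow with diagonal or aligned weights. They interpreted it as a bias toward low rank, and left open how the two regularizers affect generalization.

We answer this question for Gaussian data with a low-rank teacher. The model attends to a sequence $X\in\mathbb R^{L\times d}$ with query $z\in\mathbb R^d$ through the weights $\mathrm{Softmax}(XKQ^\top z)$, where $K,Q\in\mathbb R^{d\times d_e}$. Its test error is the probability that it prefers a different token from the teacher.

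**Theorem 1 (Informal).** *With clean labels, the test error of the nuclear norm SVM is of order*
$$\min\Big\{\frac{d_ed}{n},\ \Big(\frac{rd}{n}\Big)^{2/3}+\Big(\frac{r^2}{n}\Big)^{1/5}+\Big(\frac r{d_e}\Big)^{1/2}\Big\},$$
*and that of the Frobenius norm SVM is of order $\min\{1,d^2/n\}$. For full-width heads, the first formula also gives the limiting test error of gradient flow on $(K,Q)$.*

**Main contributions.**

1. We prove matching upper and lower bounds in the four parameters $n,d,r,d_e$. For a teacher of fixed rank and a full-width head, the nuclear norm improves polynomially on the Frobenius norm exactly when $d\ll n\ll d^{5/2}$.

2. We show that implicit regularization does not recover the low rank of the teacher. A constant fraction of the nuclear norm is spent on memorizing sequences with nearly tied tokens. As a result, the error first increases and then decreases with the head dimension.

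3. When a constant fraction of the labels is random, we prove benign overfitting and determine its rate up to constants.

## 2 Related work

**Implicit regularization of attention.** Tarzanagh et al. (2023b) introduced the two SVMs studied here and showed that they are the limits of the respective regularization paths. Sheen et al. (2024) analyzed gradient flow on $(K,Q)$. Their alignment conditions fail for Gaussian data, so we include a convergence lemma that covers our setting. It uses the margin monotonicity argument of Lyu and Li (2020), and the idea of Chizat and Bach (2020) that convergent multipliers force global optimality in a sufficiently wide model.

**Generalization of max-margin and minimum norm estimators.** The closest rigorous result is due to Stojanovic, Donhauser and Yang (2022). For the maximum $\ell_1$-margin classifier, which corresponds to diagonal weights, they proved a tight error of order $(\|w^*\|_1^2/n)^{1/3}$ up to logarithms for clean labels, and $1/\sqrt{\log(d/n)}$ for noisy labels. We borrow their general strategy of localizing the solution by a precise bound on its norm, and their use of a squared hinge function to fix its scale. Their main tool, Gaussian comparison, requires Gaussian measurements, whereas attention measures $W$ through products $x^\top Wz$. The matrix analogue of their rate is $(rd/n)^{1/3}$, and we find that it is attained only at the worst head dimension.

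Chinot, Löffler and van de Geer (2020) and Zhou et al. (2023) give upper bounds for nuclear norm interpolation in regression with Gaussian measurement matrices. The latter work includes a benign overfitting result.

**Matrix factorization and scaling laws.** Erba et al. (2025) obtained exact asymptotics for quadratic networks when $n\asymp d^2$. Boncoraglio et al. (2025) derived corresponding predictions for tied attention with the square loss, including the separation between $rd$ and $d^2$ samples. Defilippis et al. (2025) extended the state evolution equations heuristically beyond the proportional regime. They predicted a squared error $(n/d^2)^{2/5}$ from fitting label noise, which agrees with one term of our Theorem 3. Girardin et al. (2026) study the role of width in that framework.

These works concern regression. To our knowledge, the clean-label law of Theorem 2 has been neither proved nor predicted before.

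## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\sigma$ for the softmax. We fix a sequence length $L\ge2$, a noise level $\eta\in[0,1)$ and a failure probability $\varepsilon\in(0,1)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $L,\eta,\varepsilon$. The dimension $d$ is assumed to exceed such a constant.

### 3.1 One-layer attention with a low-rank teacher

**Assumption 1.** The tokens $x_{il}$, which form the rows of $X_i$, and the queries $z_i$ are independent $N(0,I_d)$ vectors, for $i\in[n]$ and $l\in[L]$. The teacher $W^\circ\in\mathbb R^{d\times d}$ has rank $r\geq3$, and its nonzero singular values equal $r^{-1/2}$. Independently for each $i$, the optimal token $\mathrm{opt}(i)$ is $\arg\max_l x_{il}^\top W^\circ z_i$ with probability $1-\eta$, and is uniform on $[L]$ otherwise.

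The test error is evaluated on a fresh sample, with ties counted as errors:
$$R(W)=\mathbb P\big(\arg\max_l x_l^\top Wz\ne\arg\max_l x_l^\top W^\circ z\big).$$

Let $\gamma_i\in\mathbb R^L$ be any vector of token scores whose unique largest entry is at $\mathrm{opt}(i)$. The training loss and its target value are
$$\mathcal L(K,Q)=\frac1n\sum_{i=1}^n\exp\big(-\gamma_i^\top\sigma(X_iKQ^\top z_i)\big),\qquad \mathcal L^*=\frac1n\sum_{i=1}^n e^{-\gamma_{i,\mathrm{opt}(i)}}.$$
In Sheen et al. (2024), $\gamma_{il}=y_iv^\top x_{il}$ for a binary label $y_i$ and a fixed head $v$. For $L=2$, any choice of optimal tokens arises in this way. We allow general scores, so that values may also be read from separate features.

### 3.2 Gradient flow and implicit regularization

The margin of $W$ is $\mu(W)=\min_{i,\,l\neq\mathrm{opt}(i)}(x_{i,\mathrm{opt}(i)}-x_{il})^\top Wz_i$. The two SVMs are
$$\min\ \|W\|_*\quad\text{s.t.}\quad\mu(W)\ge1,\quad \operatorname{rank}W\le d_e,\tag{N-SVM}$$
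$$\min\ \|W\|_{\rm F}\quad\text{s.t.}\quad\mu(W)\ge1.\tag{F-SVM}$$
All $d_e\ge d$ give the same problem. For any $d_e$, (N-SVM) describes the limit of vanishing regularization on $(K,Q)$ (Tarzanagh et al., 2023b). For full-width heads it also describes unregularized training.

**Lemma 1.** *Almost surely, the following holds for every $d_e\ge d$ and every gradient flow on $\mathcal L(K,Q)$ such that $K(0)^\top K(0)-Q(0)^\top Q(0)$ has $d$ positive eigenvalues.*

*(i) If the loss tends to $\mathcal L^*$, then $W(t)/\mu(W(t))$ is eventually bounded, and all its limit points solve (N-SVM).*

*(ii) The loss does tend to $\mathcal L^*$ if (N-SVM) is feasible, the optimal tokens have score $\gamma>0$, the other tokens have score $0$, and the initial loss is below $1/n$.*

The eigenvalue condition holds for almost every initialization when $d_e\ge2d$. Both conditions on the initialization hold when $Q(0)=0$, $\operatorname{rank}K(0)=d$ and $\gamma>L\log n$. The proof is in Appendix A.7.

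## 4 Main results for clean labels

### 4.1 The test error under nuclear norm regularization

Define
$$\mathcal R_{\rm wide}=\Big(\frac{rd}{n}\Big)^{2/3}+\Big(\frac{r^2}{n}\Big)^{1/5}+\Big(\frac r{d_e}\Big)^{1/2},\qquad \mathcal R=\min\Big\{\frac{d_ed}{n},\ \mathcal R_{\rm wide}\Big\}.$$
We have not optimized the powers of $\log d$ below.

**Theorem 2.** *There are constants $r_0$ and $\kappa$ with the following property. Let $\eta=0$, $r\ge r_0$, $2r\le d_e\le d$ and $rd\log^{100}d\le n\le d^{10}$. With probability at least $1-\varepsilon$, every solution $\hat W$ of (N-SVM) satisfies the following.*

*(i) $\ \mathcal R\log^{-\kappa}d\le R(\hat W)\le\mathcal R\log^\kappa d$.*

*(ii) If also $n\le d\,d_e^{3/2}r^{-1/2}\log^{-100}d$, then*
$$R(\hat W)\asymp\mathcal R_{\rm wide},\qquad \operatorname{rank}\hat W\gtrsim r/\mathcal R_{\rm wide}^2,\qquad\|B\|_*\asymp\|\hat W\|_*,$$
*where $B$ is the block of $\hat W$ orthogonal to both singular subspaces of the teacher.*

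The condition $r\ge r_0$ is used only for the lower bound on the error when $(rd/n)^{2/3}$ is the dominant term. Everything else holds for $r\ge3$. The theorem has three consequences.

1. **The learning curve has three phases.** For fixed $r$ and a full-width head, and hence for the gradient flow of Lemma 1, the errors are as follows, up to logarithms. The last column is Proposition 1 below.

| Sample size | Separate $K,Q$ | Combined $W$ |
|---|---|---|
| $d\ll n\ll d^{10/7}$ | $(d/n)^{2/3}$ | $1$ |
| $d^{10/7}\ll n\ll d^{5/2}$ | $n^{-1/5}$ | $\min\{1,d^2/n\}$ |
| $n\gg d^{5/2}$ | $d^2/n$ | $d^2/n$ |

2. **The rank grows with the data.** In the middle phase, $\operatorname{rank}\hat W\gtrsim r^{1/5}n^{2/5}$, although a matrix of rank $r$ labels every sample correctly.

3. **Intermediate heads are the worst.** As $d_e$ increases from $2r$, the error rises from $rd/n$ to $(rd/n)^{1/3}$, which it reaches at $d_e\approx r^{1/3}(n/d)^{2/3}$. It then falls and levels off. For example, when $n=d^2$ and $r$ is fixed, the head dimensions $2r$, $d^{2/3}$ and $d$ give errors $d^{-1}$, $d^{-1/3}$ and $d^{-2/5}$. The peak is far above the interpolation threshold, since $d_e=r$ already fits the data.

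*Proof sketch of Theorem 2.* The matrix $aW^\circ$ violates the margin constraints on $m\asymp n/a$ nearly tied sequences. Repairing them with a block $B$ costs nuclear norm $N\asymp\sqrt{m/d}$. Balancing this against $\|aW^\circ\|_*=a\sqrt r$ gives $a\asymp(n/rd)^{1/3}$.

The cheapest repair uses the top singular directions of the matrix $G$ obtained by summing the violated constraints, weighted by their violations. Spreading $B$ over $k$ directions loses a fraction $(k/d)^{2/3}$ of its efficiency, because the spectrum of $G$ has a square-root edge. It also creates interference between samples, whose removal costs a fraction $N^2/k$. These balance at $k=N^{6/5}d^{2/5}$, unless the head dimension is smaller. A rotation of the teacher block contributes a further error $\sqrt r/N$. The angle between $\hat W$ and $W^\circ$ is thus of order $(N/\sqrt k+\sqrt r/N)/a\asymp\mathcal R_{\rm wide}$.

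To prove this, we construct a feasible point that is optimal to second order (Appendix A.4). We then show that any feasible point with no larger norm has the same structure (Appendix A.5). Neither step uses convexity, so the rank constraint causes no difficulty. ∎

### 4.2 Comparison with implicit Frobenius norm regularization

**Proposition 1.** *Let $r\le d/2$. Each of the following holds with probability at least $1-\varepsilon$.*

*(i) If $n\le cd^2$, then $R(W)\ge c$ for every $W\in\operatorname{span}\{x_{il}z_i^\top\}$, for any noise level.*

*(ii) If $\eta=0$ and $cd^2\le n\le d^{10}$, the solution of (F-SVM) has test error $d^2/n$ up to a factor $\log^{\kappa}d$.*

The span in (i) contains the solution of (F-SVM) and the whole gradient flow trajectory of a combined matrix started at zero. Early stopping therefore does not help the combined parametrization.

## 5 Main results for noisy labels

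When $\eta>0$, a constant fraction of the training sequences disagrees with the teacher. The SVM must fit all of them.

**Theorem 3.** *Let $\eta\in(0,1)$, $r\ge r_0$, $2r\le d_e\le d$ and $rd\log^{100}d\le n\le d\,d_e\log^{-100}d$. With probability at least $1-\varepsilon$, (N-SVM) is feasible and every solution satisfies*
$$R(\hat W)\asymp\Big(\frac{rd}{n}\Big)^{1/2}+\Big(\frac n{d^2}\Big)^{1/5}+\Big(\frac{n}{d\,d_e}\Big)^{1/2}.$$

Thus full-width attention with separate key and query matrices overfits benignly throughout $rd\ll n\ll d^2$, with isotropic tokens. By Proposition 1, the combined parametrization has constant error on this whole range.

*Proof sketch of Theorem 3.* Increasing $a$ now makes the mislabeled sequences more expensive to repair. The balance is reached at $a\asymp1$ and $m\asymp n$. The rest of the argument is the same as for Theorem 2, and the appendix proves both results together. ∎

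## 6 Conclusion and future work

We have determined the statistical effect of training the key and query matrices separately. It reduces the sample complexity from $d^2$ to about $rd$, but its error remains polynomially larger than that of a head whose dimension is comparable to the rank of the teacher.

Our analysis assumes a fixed sequence length and a teacher with equal singular values. For $d_e<d$ it concerns global solutions of (N-SVM), and we do not prove that gradient flow finds them. Removing these restrictions and describing the error at finite training times remain open.

## A Appendix

### A.1 Conventions and estimates for one sample

In A.1–A.6 we have $r\ge3$ and $n\le d^{10}$, and no constant depends on $r$. Each estimate on random quantities is asserted outside an event of probability at most $\varepsilon/100$, and fewer than 100 such events are used. In particular, by Markov's inequality, a nonnegative quantity with (conditional) mean $\lesssim x$ is itself $\lesssim x$.

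By rotation, assume $W^\circ=r^{-1/2}\operatorname{diag}(I_r,0)$, and put $D=d-r\ge d/2$. Split $z=(z^\parallel,z^\perp)$, $X=[X^\parallel,X^\perp]$ and $d\times d$ matrices accordingly. Vectors and blocks are padded with zeros when necessary. Every matrix has an orthogonal decomposition
$$A=\langle A,W^\circ\rangle W^\circ+A_{\rm off}+A_{22}.$$

For one sample, set
$$\rho=\|z^\parallel\|/\sqrt r,\quad \hat z=z^\parallel/\|z^\parallel\|,\quad g=X\hat z,\quad\zeta=XW^\circ z=\rho g,\quad P=I_d-\hat z\hat z^\top .$$
The variables $\rho,g,\hat z,z^\perp,X^\perp$ are independent. The label depends only on $g$ and independent noise. Given $z$, $g$ and the label, the rows of $XP$ are independent $N(0,P)$. Also $\mathbb E\rho^{-2}\le3$, and each positive moment of $\rho$ is bounded.

Let $\Delta\perp W^\circ$. Then $\operatorname{tr}\Delta_{11}=0$, so $r\,\mathbb E(\hat z^\top\Delta\hat z)^2\le2\|\Delta_{11}\|_{\rm F}^2/(r+2)$. Consequently
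$$\mathbb E[\|P\Delta z\|^2\mid\rho]\ge\tfrac35\min(\rho^2,1)\|\Delta\|_{\rm F}^2,\qquad \mathbb E[\|\Delta z\|^4\mid\rho]\lesssim(1+\rho)^4\|\Delta\|_{\rm F}^4 .$$
The Paley–Zygmund inequality gives
$$\mathbb P\big(\|P\Delta z\|\ge c\|\Delta\|_{\rm F}\mid\rho\big)\ge c\qquad\text{for }\rho\in[1/2,2].\tag{1}$$

**Lemma 2.** *Let $W=\hat aW^\circ+\Delta\neq0$ with $\Delta\perp W^\circ$. Then $R(W)\gtrsim\|\Delta\|_{\rm F}/\|W\|_{\rm F}$. If $\hat a>0$, then $R(W)\lesssim\|\Delta\|_{\rm F}/\hat a$.*

*Proof.* We first check that two directions at angle $\vartheta$ select different Gaussian tokens with probability $\asymp\vartheta$. Each pair of tokens is ordered differently with probability $\vartheta/\pi$, which gives the upper bound.

For the lower bound when $\vartheta\le\pi/2$, require that $x_1,x_2$ be ordered differently, that $x_1+x_2$ be positive in both directions, and that the other tokens be negative in both. These events are independent, with joint probability at least $4^{1-L}\vartheta/\pi$. When $\vartheta>\pi/2$, require that $x_1$ have signs $(+,-)$ in the two directions and that all other tokens have signs $(-,+)$. This has probability at least $4^{-L}$.

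Now let $\vartheta$ be the angle between $Wz$ and $W^\circ z=\rho\hat z$. Then $\sin\vartheta=\|P\Delta z\|/\|Wz\|$. The lower bound follows from (1) and Markov's inequality for $\|Wz\|$. If $\hat a>0$, then $\vartheta\lesssim\|\Delta z\|/(\hat a\rho)$, and Cauchy–Schwarz gives the upper bound. ∎

For a scale $a\geq0$, let $\Pi_i$ be the projection onto $\{y\in\mathbb R^L:y_{\mathrm{opt}(i)}-y_l\ge1\ \forall l\ne\mathrm{opt}(i)\}$. Define
$$\lambda_i=\Pi_i(a\zeta_i)-a\zeta_i,\qquad w_i=\|\lambda_i\|,\qquad m=n\,\mathbb Ew^2 .$$
Thus $\lambda_i$ is the smallest correction that makes the teacher's logits feasible.

If $\eta=0$, let $\mathcal I$ be the set of samples for which the two largest entries of $a\zeta_i$ differ by at most 2. If $\eta>0$, let $\mathcal I=[n]$. In both cases $\lambda_i=0$ outside $\mathcal I$. Put $\omega=(1+\rho)(1+\|g\|)\mathbf 1_{\mathcal I}$.

**Lemma 3.** *Let $\eta=0$ and $a\ge1$, or let $\eta>0$ and $a\asymp1$. Then:*

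*(a) $w\lesssim\omega$, $\ a|\langle\lambda,\zeta\rangle|\lesssim\omega^2$, and $\mathbb E\omega^j\lesssim1/a$ for each fixed $j\ge1$.*

*(b) $\mathbb P(w\ge1/4,\ \rho\in[1/2,2])\gtrsim1/a$. Hence $m\asymp n/a$.*

*(c) $n\,\mathbb E\big|\alpha a\langle\lambda,\zeta\rangle+\beta w^2\big|\gtrsim m(|\alpha|+|\beta|)$ for all real $\alpha,\beta$.*

*(d) If $\eta=0$, then $\langle\lambda,\zeta\rangle\ge0$ and $\mathbb E\langle\lambda,\zeta\rangle\asymp a^{-2}$.*

*Proof.* If $\eta>0$, (a) follows from $w\le1+a\|\zeta\|$.

Let $\eta=0$. The optimality conditions of the projection give $\lambda=\sum_l\alpha_l(e_{\rm opt}-e_l)$ with $\alpha_l\ge0$. Moreover, $\alpha_l>0$ implies $a(\zeta_{\rm opt}-\zeta_l)+\alpha_l+\sum_{l'}\alpha_{l'}=1$. Hence $w\le\sqrt2$ and $0\le a\langle\lambda,\zeta\rangle\le1$. Next, $\mathbb E[(1+\|g\|)^j\mathbf 1\{|g_l-g_{l'}|\le t\}]\lesssim t$ for $l\ne l'$. Taking $t=2/(a\rho)$ and averaging over $\rho$ proves (a).

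In either case, consider the event that $\mathrm{opt}=1$, $\rho\in[1/2,2]$, $u:=a(\zeta_1-\zeta_2)\in(0,1)$, and $a(\zeta_1-\zeta_l)\ge1$ for $l\ge3$. On this event,
$$\lambda=\tfrac{1-u}2(e_1-e_2),\qquad w^2=\tfrac12(1-u)^2,\qquad a\langle\lambda,\zeta\rangle=\tfrac12u(1-u).$$
Restricted to this event, the law of $u$ has density $\gtrsim1/a$ on $(0,1)$. Together with (a), this proves (b) and (d). It also proves (c), because $u(1-u)$ and $(1-u)^2$ are linearly independent. ∎

### A.2 The dual witness

Define
$$G=\sum_iX_i^\top\lambda_iz_i^\top,\qquad\Sigma=\frac1m\sum_iw_i^2z_i^\perp z_i^{\perp\top}.$$
If $\mu(W)\ge1$, the variational inequality for $\Pi_i$ gives
$$\pi_i(W):=\langle\lambda_i,X_iWz_i-a\zeta_i-\lambda_i\rangle\ge0,\qquad\sum_i\pi_i(W)=\langle G,W-aW^\circ\rangle-\sum_iw_i^2.\tag{2}$$

**Lemma 4.** *In the setting of Lemma 3, suppose $m\ge\sqrt d$. Then $|\mathcal I|\lesssim m$, $\max_iw_i\lesssim\log d$, and*
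$$\Big|\sum_iw_i^2-m\Big|+\big|\langle G,W^\circ\rangle-n\mathbb E\langle\lambda,\zeta\rangle\big|\lesssim\sqrt m,\qquad\sqrt{mrd}\lesssim\|G_{12}\|_{\rm F}\le\|G_{\rm off}\|_{\rm F}\lesssim\sqrt{mrd},$$
$$\|\Sigma-I\|\lesssim\sqrt{d/m}+(d/m)\log^2d,\qquad|\operatorname{tr}\Sigma/D-1|\lesssim m^{-1/2}.$$

*Proof.* The scalar estimates follow from Lemma 3(a), Gaussian tails and Chebyshev's inequality. For $\Sigma$, condition on the weights. Bernstein's inequality and a net of the sphere give
$$\Big\|\sum_iw_i^2(z_i^\perp z_i^{\perp\top}-I)\Big\|\lesssim\Big(d\sum_iw_i^4\Big)^{1/2}+d\max_iw_i^2.\tag{3}$$
This also holds in conditional expectation, and with arbitrary signs in the sum.

By symmetry, $\mathbb EG$ is a multiple of $W^\circ$, so the summands of $G_{\rm off}$ are centered. Put $\xi_i=X_i^{\parallel\top}\lambda_i$. Then
$$\mathbb E\|G_{\rm off}\|_{\rm F}^2\le n\,\mathbb E\big[\|\xi\|^2\|z\|^2+\|X^{\perp\top}\lambda\|^2\|z^\parallel\|^2\big]\lesssim mrd.$$
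Finally, $\sum_i\|\xi_i\|^2$ has mean at least $(r-1)m$ and variance $\lesssim mr^2$. Given the $\xi_i$, the matrix $G_{12}=\sum_i\xi_iz_i^{\perp\top}$ has $D$ independent Gaussian columns, each of mean squared norm $\sum_i\|\xi_i\|^2$. Two applications of Chebyshev's inequality give the lower bound. ∎

We next separate $G_{22}$ from the rest of the data. Let $\mathcal F$ be generated by the queries, the matrices $X_i^\parallel$ and the labels. When $\Sigma$ is invertible, the matrices $O_i=m^{-1/2}\lambda_iz_i^{\perp\top}\Sigma^{-1/2}$ satisfy $\sum_iO_i^\top O_i=I_D$. Take an independent standard Gaussian matrix $H'\in\mathbb R^{D\times D}$, and put
$$H=\sum_iX_i^{\perp\top}O_i,\qquad Y_i=X_i^\perp-O_i(H-H')^\top .$$
This replaces one orthogonal component of the Gaussian array $(X_i^\perp)$ by a fresh copy. Hence $H$ and $(Y_i)$ are standard Gaussian, and $H$, $(Y_i)$, $\mathcal F$ are independent. Moreover,
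$$G_{22}=\sqrt m\,H\Sigma^{1/2},\qquad X_i^\perp=Y_i+\lambda_iz_i^{\perp\top}J,\qquad J=m^{-1/2}\Sigma^{-1/2}(H-H')^\top.\tag{4}$$
When $\Sigma$ is singular, take $H=H'$ and $Y_i=X_i^\perp$. The independence is preserved, and the first identity in (4) still holds in conditional law.

The next two lemmas are used to build feasible points. The first follows an argument of Oymak and Soltanolkotabi (2020). We use the matrix Chernoff inequality (Tropp, 2012) in the following form. Let $Z$ be a sum of independent positive semidefinite matrices, each of norm at most $\Lambda$, in dimension $d^{O(1)}$. With probability $1-o(1)$, we have $\|Z\|\lesssim\|\mathbb EZ\|+\Lambda\log d$. If $\lambda_{\min}(\mathbb EZ)\gtrsim\Lambda\log^2d$, we also have $\lambda_{\min}(Z)\ge\lambda_{\min}(\mathbb EZ)/2$.

**Lemma 5.** *Let $k\le d$ and $|\mathcal I|\lesssim kd/\log^4d$. Let $y_i\in\mathbb R^k$ and $Z_i\in\mathbb R^{L\times D'}$, for $i\in\mathcal I$, be independent standard Gaussians, with $D'\ge d/4$. Then, simultaneously for all $\alpha_i\in\mathbb R^L$,*
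$$\Big\|\sum_{i\in\mathcal I}Z_i^\top\alpha_iy_i^\top\Big\|_{\rm F}^2\gtrsim d\sum_{i\in\mathcal I}\|y_i\|^2\|\alpha_i\|^2.$$

*Proof.* Absorb $\|y_i\|$ into $\alpha_i$, so that the $y_i$ are uniform unit vectors. The matrix $\Theta_{(il),(i'l')}=\langle y_i,y_{i'}\rangle$ has unit diagonal. By matrix Chernoff, $\|\Theta\|\lesssim|\mathcal I|/k+\log d\lesssim d/\log^4d$.

The left side equals $\sum_{j\le D'}\alpha^\top D_j\Theta D_j\alpha$, where $D_j$ is diagonal with entries $(Z_i)_{lj}$. Discard each summand for which $\|D_j\|>\log d$. Given $\Theta$, the truncated matrices are independent and have norm $\lesssim d/\log^2d$. By sign symmetry, each has mean $(1-o(1))I$. Matrix Chernoff completes the proof. ∎

**Lemma 6.** *Let $\eta>0$, or let $\eta=0$ and $a\ge C$. Let $A$ depend only on $\mathcal I$, the samples in $\mathcal I$ and independent randomness. If $X_iAz_i=\lambda_i$ for $i\in\mathcal I$ and $\|A\|_{\rm F}\le\log^{-2}d$, then $\mu(aW^\circ+A)\ge1$.*

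*Proof.* The constraints in $\mathcal I$ hold by the definition of $\lambda_i$. Given $\mathcal I$ and $A$, every other sample has the original law conditioned on an event of probability at least $1/2$. For independent Gaussians, $\mathbb P(|x^\top Az|>t\|A\|_{\rm F})\le2e^{-ct}$. A union bound gives $|x_{il}^\top Az_i|\le1/2$ for all $i\notin\mathcal I$. These samples have margin at least 2 under $aW^\circ$. ∎

### A.3 The scale of the solution and the spectral edge

In A.3–A.5 we assume the hypotheses of Theorem 2(ii) or Theorem 3, except that $r\ge r_0$ is used only where stated. Choose $a$ so that
$$\frac{\mathbb E\langle\lambda,\zeta\rangle}{\sqrt{\mathbb Ew^2}}=2\sqrt{\frac{rD}n}.\tag{5}$$
The left side is continuous in $a$. If $\eta=0$, it is $\asymp a^{-3/2}$ for $a\ge1$, so there is a solution $a\asymp(n/rd)^{1/3}$.

Let $\eta>0$. At $a=0$ we have $\lambda=e_{\rm opt}-\mathbf 1/L$, so $\mathbb E\langle\lambda,\zeta\rangle=(1-\eta)\mathbb E\max_l\zeta_l\ge c$. Since $\lambda$ is $\|\zeta\|$-Lipschitz in $a$, the left side of (5) is bounded below on some interval $[0,c]$. The function $a\mapsto\mathbb Ew^2$ is convex, with derivative $-2\mathbb E\langle\lambda,\zeta\rangle$. It is $\gtrsim(1+a)^2$, because of the mislabeled samples. The left side of (5) is therefore negative at $a=C$, and there is a solution $a\asymp1$.

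Define
$$\tau=2\sqrt{mD},\quad N=\frac m\tau,\quad\nu=\frac{\sqrt r}N,\quad k_*=\lceil N^{6/5}D^{2/5}\rceil,\quad k=\min(k_*,d_e-r),\quad\delta=\frac{N^2}k+\frac1{N^2}.$$
Equation (5) says that $n\mathbb E\langle\lambda,\zeta\rangle=\tau\sqrt r=m\nu$. We have $N^2\asymp ra^2$ if $\eta=0$, and $N^2\asymp n/d$ if $\eta>0$. The hypotheses on $n$ give
$$a\sqrt r\lesssim N,\qquad\delta+\nu^2\le\log^{-20}d,\qquad d^{-2/5}\lesssim(k_*/D)^{2/3}\asymp N^2/k_*\le\delta.\tag{6}$$
In particular, $k\ge N^2\ge\log^{20}d$ and $k_*=o(d)$. By Lemma 4, $\|\Sigma-I\|\lesssim1/N$ and $\|J\|\lesssim1/N$.

Write $H=2\sqrt D\,USV^\top$ with $S=\operatorname{diag}(s_1\ge\dots\ge s_D)$. After random choices of signs, $U$ and $V$ are Haar distributed and independent of $S$. Put $q_j=(\max(j,k_*)/D)^{2/3}$.

We use eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10). It implies that, with probability $1-o(1)$, for every $j\le D/2$, the $j$-th largest eigenvalue of $H^\top H/D$ is within $D^{-0.6}$ of the upper $j/D$-quantile of the Marchenko–Pastur law on $[0,4]$. That quantile lies at distance $\asymp(j/D)^{2/3}$ from 4. Using monotonicity for $j>D/2$, we obtain
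$$s_j\le1+C\delta-cq_j\quad(j\le D),\qquad|s_j-1|\lesssim\delta\quad(j\le k_*).\tag{7}$$

For a unit vector $u$, let $q(u)=\sum_jq_ju_j^2$. For $B\in\mathbb R^{D\times D}$ with singular value decomposition $\sum_p\sigma_pu_pv_p^\top$, define
$$\Psi(B)=\sum_p\sigma_p\big(q(U^\top u_p)+q(V^\top v_p)\big).$$
This measures how far below the spectral edge $B$ places its mass.

Finally, let $j_0<j_1<\dots$ be the distinct values of $\min(2^tk_*,D)$ for $t\geq 0$. Let $M_{[j]}$ be the upper left $j\times j$ corner of a matrix $M$, and put $[M]=\sum_t(j_t/D)^{-1/3}\|M_{[j_t]}\|$.

**Lemma 7.**

*(a) For all $M$ and $B$, $\ |\langle UMV^\top,B\rangle|\lesssim[M]\sqrt{\|B\|_*\Psi(B)}$. If $\mathbb E\|M_{[j]}\|\le\beta\sqrt{j/D}$ for all $j$, then $\mathbb E[M]\lesssim\beta$.*

*(b) For all $B$, $\ \langle G_{22},B\rangle\le\tau\big((1+C\delta)\|B\|_*-c\Psi(B)\big)$. Also $(U^\top G_{22}V)_{jj}=\tau(1+O(\delta))$ for $j\le k_*$.*

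*(c) If $\Psi(B)\le\beta\|B\|_*$, then $\|B\|_{\rm F}^2\gtrsim\|B\|_*^2/(D\beta^{3/2})$.*

*Proof.* (a) Let $u^{(t)}$ be the part of a unit vector $u$ with indices in $(j_{t-1},j_t]$, where $j_{-1}=0$. Telescoping over the corners gives
$$|u^\top Mv|\le\sum_t\|M_{[j_t]}\|\big(\|u^{(t)}\|+\|v^{(t)}\|\big),\qquad\|u^{(t)}\|\lesssim(j_t/D)^{-1/3}\sqrt{q(u)}.$$
Sum over the singular pairs of $B$ and apply Cauchy–Schwarz. The second claim holds because $\sum_t(j_t/D)^{1/6}\lesssim1$.

(b) By Lemma 4 and a second-order expansion of the square root, $\Sigma^{1/2}=(1+\chi)I+F$, where $\operatorname{tr}F=0$, $\|F\|\lesssim1/N$ and $|\chi|\lesssim\delta$. The function $v\mapsto v^\top Fv$ on the sphere is centered and $2\|F\|$-Lipschitz, and $V$ is independent of $F$. Concentration on the sphere and a net of size $9^j$ give
$$\mathbb E_V\|(V^\top FV)_{[j]}\|\lesssim N^{-1}\sqrt{j/D}.$$
Thus $G_{22}=\tau U((1+\chi)S+M)V^\top$, where $M=SV^\top FV$ satisfies $[M]\lesssim1/N\le\sqrt\delta$.

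By (7), $\langle USV^\top,B\rangle\le(1+C\delta)\|B\|_*-c\Psi(B)$. By (a), the contribution of $M$ is at most $C\sqrt{\delta\|B\|_*\Psi(B)}$, which Young's inequality absorbs. For $j\le k_*$, we have $|M_{jj}|\le[M]\sqrt{q_1}\lesssim\delta$, which gives the second claim.

(c) The matrix $Z=U^\top(BB^\top)^{1/2}U$ has trace $\|B\|_*$ and Frobenius norm $\|B\|_{\rm F}$, and $\sum_jq_jZ_{jj}\le\Psi(B)$. At least half of its trace therefore lies on indices with $q_j\le2\beta$. There are at most $D(2\beta)^{3/2}$ such indices, so Cauchy–Schwarz gives the claim. ∎

### A.4 Construction of a nearly optimal feasible point

**Proposition 2.** *(N-SVM) has a feasible point with $\|W\|_*\le a\sqrt r+N(1+C\delta-c\nu^2)$.*

*Proof.* Split $U=[U_1,U_2]$, $V=[V_1,V_2]$ and $S=\operatorname{diag}(S_1,S_2)$ after the first $k$ indices. The vectors $y_i=V_1^\top z_i^\perp$ are standard Gaussian and independent of the weights $w_i$. Since $k\ge\log^{20}d$, we have $\|y_i\|^2\asymp k$ and $\|z_i^\perp\|^2\asymp d$ for all $i$.

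With $T=G_{12}/\|G_{12}\|_{\rm F}$ and $0\le t\le\nu$, we look for
$$W=aW^\circ+\begin{pmatrix}0&tT\\0&B\end{pmatrix},\qquad B=\Big((1+s)\frac NkU_1+U_2E\Big)V_1^\top .$$
The unknowns are $s\in[-1/2,1/2]$ and $E\in\mathbb R^{(D-k)\times k}$. In the space $(\mathbb R^L)^{\mathcal I}$, let $\lambda=(\lambda_i)_i$ and define
$$f_i=\frac NkX_i^\perp U_1y_i,\qquad h_i=X_i^\parallel Tz_i^\perp,\qquad(\mathcal AE)_i=X_i^\perp U_2Ey_i.$$
We will solve
$$(1+s)f+th+\mathcal AE=\lambda.\tag{8}$$

*Step 1: $\|f-\lambda\|^2\lesssim m\delta$.* By (4),
$$f_i-\lambda_i=\frac NkY_iU_1y_i+\lambda_i\Big[\Big(\frac{y_i^\top S_1y_i}k-1\Big)+\frac{z_i^{\perp\top}(\Sigma^{-1/2}-I)V_1S_1y_i}k-\frac{z_i^{\perp\top}\Sigma^{-1/2}H'^\top U_1y_i}{2k\sqrt D}\Big].$$
The first term has mean square $\lesssim N^2/k$. We bound the three terms in the bracket in turn.

- The first is $\|y_i\|^2/k-1+O(\delta)$, by (7). Its mean square is $\lesssim1/k+\delta^2$.
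- The second is $O(k^{-1/2}\|V_1^\top(\Sigma^{-1/2}-I)z_i^\perp\|)$. Averaging over the Haar matrix $V_1$ gives mean square $\lesssim N^{-2}$.
- The third is Gaussian given $\mathcal F$ and $H$, with variance $\lesssim1/k$.

The claim follows from $|\mathcal I|+\sum_iw_i^2\lesssim m$.

*Step 2: $\|h\|^2\lesssim m$.* We have $X_i^\parallel G_{12}z_i^\perp=\sum_jX_i^\parallel\xi_j\langle z_j^\perp,z_i^\perp\rangle$, and the summands are orthogonal in $L^2$. On the event $i\in\mathcal I$, the term $j=i$ contributes $\lesssim r^2d^2/a$ to the second moment. The other terms contribute $\lesssim mrd/a$ in total. Sum over $i$, use $m\ge rd$, and divide by $\|G_{12}\|_{\rm F}^2\asymp mrd$.

*Step 3: components along $\lambda$.* Lemmas 4 and 7(b) give
$$\|\lambda\|^2=m(1+O(\delta)),\qquad\langle\lambda,f\rangle=\frac Nk\langle G_{22},U_1V_1^\top\rangle=m(1+O(\delta)),\qquad\langle\lambda,h\rangle=\|G_{12}\|_{\rm F}\asymp m\nu .$$
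Also $\mathcal A^*\lambda=U_2^\top G_{22}V_1=\tau S_2V_2^\top(\Sigma^{1/2}-I)V_1$, so $\|\mathcal A^*\lambda\|_{\rm F}\lesssim\tau\sqrt k/N$.

*Step 4: $\|\mathcal A^*\alpha\|_{\rm F}\gtrsim\sqrt{kd}\,\|\alpha\|$ for all $\alpha\perp\lambda$.* By (4) and $\sum_i\langle\lambda_i,\alpha_i\rangle=0$,
$$\mathcal A^*\alpha=\sum_{i\in\mathcal I}(Y_iU_2)^\top\alpha_iy_i^\top+U_2^\top J^\top\sum_{i\in\mathcal I}\langle\lambda_i,\alpha_i\rangle(z_i^\perp z_i^{\perp\top}-I)V_1 .$$
Since $|\mathcal I|\lesssim N^2d\le\delta kd$, Lemma 5 shows that the first sum has norm $\gtrsim\sqrt{kd}\|\alpha\|$.

Given $V_1$ and $\mathcal I$, regard the matrices $(z_i^\perp z_i^{\perp\top}-I)V_1$ as independent vectors. They have second moment matrix at most $2I$ and squared norm $\lesssim kd$. By matrix Chernoff, applied after truncation at this norm, their Gram matrix has norm $\lesssim kd\log d$. The second term is therefore
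$$O\big(N^{-1}\sqrt{kd\log d}\,\max_iw_i\big)\|\alpha\|=o(\sqrt{kd})\|\alpha\|.$$

*Step 5: solving (8).* Project (8) onto $\lambda^\perp$. By Steps 1, 2 and 4, the projected equation has a minimum norm solution $E(s)$, which is affine in $s$ and satisfies
$$\|E(s)\|_{\rm F}\lesssim\frac{\sqrt m(\sqrt\delta+t)}{\sqrt{kd}}\asymp\frac N{\sqrt k}(\sqrt\delta+t).$$
By Step 3, $|\langle\lambda,\mathcal AE(s)\rangle|\lesssim m(\sqrt\delta+t)/N\lesssim m(\delta+t^2)$. The remaining component of (8) thus reads
$$s+t\|G_{12}\|_{\rm F}/m+O(\delta+t^2)=0.$$
By the intermediate value theorem, it has a root $s\in[-1/2,1/2]$, and $s\le-ct\nu+C(\delta+t^2)$.

*Step 6: the norm.* With $\beta=(1+s)N/k$,
$$\|B\|_*=\operatorname{tr}(\beta^2I_k+E^\top E)^{1/2}\le k\beta+\frac{\|E\|_{\rm F}^2}{2\beta}\le N\big(1-ct\nu+C\delta+Ct^2\big).$$
The first $r$ rows of $W$ have nuclear norm at most $\sqrt{r(a^2+t^2)}\le a\sqrt r+CNt^2$. Taking $t$ to be a small constant multiple of $\nu$ gives the stated bound.

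Finally, $\operatorname{rank}W\le r+k\le d_e$ and $\|W-aW^\circ\|_{\rm F}\lesssim\nu+\sqrt\delta$. The construction uses only the samples in $\mathcal I$, so Lemma 6 shows that $W$ is feasible. ∎

### A.5 The structure of every solution

**Proposition 3.** *Let $\hat W=\hat aW^\circ+\Delta$, with $\Delta\perp W^\circ$, be any solution of (N-SVM). Put $B=\Delta_{22}$ and $b=\|\Delta\|_{\rm F}$. Then*
$$\hat a\asymp a,\qquad\|B\|_*\asymp\|\hat W\|_*\asymp N,\qquad b\lesssim\nu+N/\sqrt k .$$
*If $r\ge r_0$, or if $\nu\lesssim N/\sqrt k$, then also $b\gtrsim\nu+N/\sqrt k$.*

*Proof.* *Step 1: the basic inequality.* Deleting the off-diagonal blocks does not increase the nuclear norm. By Proposition 2,
$$|\hat a|\sqrt r+\|B\|_*\le\|\hat W\|_*\le a\sqrt r+N(1+C\delta-c\nu^2)\lesssim N .$$
Insert Lemmas 4 and 7(b) into (2). Since $\sqrt m\,N\asymp m/\sqrt d\lesssim m\delta$, we get
$$\sum_i\pi_i(\hat W)\le\tau\big[(\hat a-a)\sqrt r+\|B\|_*-N\big]-c\tau\Psi(B)+Cm(\delta+\nu b).$$
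Combining the two displays, there is a constant $C_0$ such that
$$\frac1m\sum_i\pi_i(\hat W)+\frac{\Psi(B)}N+\nu^2\le C_0(\delta+\nu b).\tag{9}$$
All three terms on the left are nonnegative. The first will give the upper bound on $b$, and the other two will give the lower bound.

*Step 2: the expected slack.* We use the small-ball method (Mendelson, 2015), conditionally on $H$. Put $\tilde X_i=[X_i^\parallel,Y_i]$. The triples $(\tilde X_i,z_i,\mathrm{opt}(i))$ are independent copies of a sample, and they are independent of $H$.

For $A\perp W^\circ$, $\alpha\in\mathbb R$, and $M\in\mathbb R^{d\times d}$ whose first $r$ rows vanish, define
$$\varphi_i(A,\alpha,M)=\lambda_i^\top\tilde X_iAz_i+\alpha a\langle\lambda_i,\zeta_i\rangle+w_i^2(z_i^\top Mz_i-1).$$
By (4), $\pi_i(\hat W)=\varphi_i(\Delta,\hat\alpha,\hat M)$. Here $\hat\alpha=\hat a/a-1$, and the last $D$ rows of $\hat M$ are $J[\hat W_{21},B]$. Hence
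$$|\hat\alpha|\lesssim N,\qquad\|\hat M\|_*\lesssim1,\qquad\|\hat M\|_{\rm F}\le b,\qquad|\operatorname{tr}\hat M|\lesssim\|B\|_*/N.\tag{10}$$

For fixed arguments, we claim that
$$n\,\mathbb E|\varphi_1(A,\alpha,M)|\gtrsim m\big(\|A\|_{\rm F}+|\alpha|+|\operatorname{tr}M-1|\big).\tag{11}$$
Given $z$, $g$ and the label, $\varphi_1$ is Gaussian with standard deviation $w\|PAz\|$. So (1) and Lemma 3(b) give the first term of (11). Given only $\rho$, $g$ and the label, its mean is $\alpha a\langle\lambda,\zeta\rangle+w^2(\operatorname{tr}M-1)$, because $\operatorname{tr}A_{11}=0$ and $M_{11}=0$. Jensen's inequality and Lemma 3(c) give the other two terms.

*Step 3: uniform deviations.* Let $\mathcal T(t)$ be the set of arguments satisfying
$$\|A\|_{\rm F},\|M\|_{\rm F}\le t,\qquad\|A_{22}\|_*,|\alpha|\le CN,\qquad\|M\|_*\le C,\qquad\Psi(A_{22})\le C_0N(\delta+\nu t).$$
Given $H$, this set is deterministic. By symmetrization and contraction, with independent random signs $\epsilon_i$,
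$$\mathbb E\sup_{\mathcal T(t)}\Big|\sum_i|\varphi_i|-n\mathbb E|\varphi_1|\Big|\le4\,\mathbb E\sup_{\mathcal T(t)}\Big|\sum_i\epsilon_i\varphi_i\Big|.$$
Let $\Gamma=\sum_i\epsilon_i\tilde X_i^\top\lambda_iz_i^\top$. The right side has the following contributions.

- The terms in $A_{\rm off}$ and $M_{21}$ contribute $\lesssim\sqrt{mrd}\,t\asymp m\nu t$, by second moments as in Lemma 4.
- A $j\times j$ corner of $U^\top\Gamma_{22}V$ has the law of $\sum_iw_ig_ig_i'^\top$, with independent standard Gaussians $g_i,g_i'\in\mathbb R^j$. Its expected norm is $\lesssim\sqrt j(\sqrt m+\sqrt j\log d)\lesssim\sqrt{mj}$. By Lemma 7(a), the term in $A_{22}$ contributes $\lesssim\sqrt{md}\,N\sqrt{\delta+\nu t}\asymp m\sqrt{\delta+\nu t}$.
- By (3), the term in $M_{22}$ contributes $\lesssim\sqrt{md}\lesssim m\sqrt\delta$.
- The term in $\alpha$ and the constant term contribute $\lesssim\sqrt m\,N\lesssim m\delta$.

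The expected deviation is therefore $\lesssim m(\nu t+\sqrt{\delta+\nu t})$.

Put $t_0=\sqrt\delta+\nu$. Apply Markov's inequality at $t=2^jt_0$, for $0\le j\lesssim\log d$, with failure probabilities proportional to $(j+1)^{-2}$. We have $(j+1)^2\nu=o(1)$ and $(j+1)^2\sqrt{\delta+\nu t}\lesssim2^{3j/4}t_0$. So, for all these $t$ simultaneously, the deviation is at most $m\big(o(1)\,t+Ct_0^{1/4}t^{3/4}\big)$.

Choose the smallest such $t$ with $t\ge b$, which exists because $b\lesssim N$. By (9) and (10), $(\Delta,\hat\alpha,\hat M)\in\mathcal T(t)$. Now (9) and (11) give
$$b+|\hat\alpha|+|\operatorname{tr}\hat M-1|\lesssim\delta+o(1)\,t+t_0^{1/4}t^{3/4},\qquad t\le\max(t_0,2b).$$
It follows that $b\lesssim t_0\asymp\nu+N/\sqrt k$, and then that $\hat\alpha=o(1)$ and $\operatorname{tr}\hat M=1+o(1)$. Thus $\hat a\asymp a$, and (10) gives $\|B\|_*\gtrsim N$.

*Step 4: the lower bound on $b$.* Note that $\delta=N^2/k+\nu^2/r$, and take $r_0=\max(3,4C_0)$. If $r\ge r_0$ and $N^2/k\le\nu^2/(4C_0)$, then (9) gives
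$$b\ge\nu/(2C_0)\gtrsim\nu+N/\sqrt k.$$

It remains to prove $b\gtrsim N/\sqrt k$ when $\nu\lesssim N/\sqrt k$. If $k=d_e-r$, this follows from $b\ge\|B\|_*/\sqrt{d_e}$ and $d_e\le2k$. If $k=k_*$, then (9) and the upper bound on $b$ give
$$\Psi(B)\lesssim N\cdot N^2/k_*\lesssim(k_*/D)^{2/3}\|B\|_*.$$
Lemma 7(c) then yields $b^2\ge\|B\|_{\rm F}^2\gtrsim N^2/k_*$. ∎

### A.6 Proofs of Theorems 2 and 3 and Proposition 1

*Proof of Theorem 2(ii) and Theorem 3.* By Proposition 3 and Lemma 2,
$$R(\hat W)\asymp\frac ba\asymp\frac1a\Big(\frac{\sqrt r}N+\Big(\frac{N^2}d\Big)^{1/5}+\frac N{\sqrt{d_e}}\Big).$$
For $\eta>0$, substituting $a\asymp1$ and $N^2\asymp n/d$ gives Theorem 3. For $\eta=0$, substituting $a\asymp(n/rd)^{1/3}$ and $N^2\asymp ra^2$ gives $\mathcal R_{\rm wide}$. In that case we also have
$$\operatorname{rank}\hat W\ge\frac{\|B\|_*^2}{\|B\|_{\rm F}^2}\gtrsim\frac{ra^2}{b^2}\asymp\frac r{\mathcal R_{\rm wide}^2}.$$
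The statement about $\|B\|_*$ is part of Proposition 3. ∎

*Proof of Theorem 2(i).* In the range of part (ii), $\mathcal R_{\rm wide}\lesssim(rd/n)^{1/3}\le d_ed/n$, so (i) follows from (ii). Suppose now that $n>d\,d_e^{3/2}r^{-1/2}\log^{-100}d$. Then $\mathcal R$ lies between $(d_ed/n)\log^{-100}d$ and $d_ed/n$.

For the upper bound, note that the errors of $KQ^\top$ on $2n$ samples are determined by the signs of at most $2nL$ quadratic polynomials in $2dd_e$ variables. There are at most $(Cn)^{2dd_e}$ such sign patterns (Warren, 1968). The Vapnik–Chervonenkis bound for consistent classifiers gives
$$R(W)\lesssim d_ed\log d/n\qquad\text{for every feasible }W.\tag{12}$$

For the lower bound, reset $k=d_e-r\ge3$ and $a=n\log^{108}d/(kd)$. Then $a\ge\sqrt{d_e/r}\,\log^8d$ and $m\asymp kd\log^{-108}d$. Let $y_i$ consist of the first $k$ coordinates of $z_i^\perp$. By Lemma 5, the equations $X_i^\perp Ey_i=\lambda_i$, $i\in\mathcal I$, have a solution with
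$$\|E\|_{\rm F}^2\lesssim\frac1d\sum_i\frac{w_i^2}{\|y_i\|^2}\lesssim\frac m{kd}\lesssim\log^{-108}d,$$
where we used $\mathbb E\|y_i\|^{-2}=1/(k-2)$. Lemma 6 gives a feasible point of rank at most $d_e$. Its Frobenius norm is at most $2a$, and its nuclear norm is at most $a\sqrt r+\sqrt k\le2a\sqrt r$. Hence every solution $\hat aW^\circ+\Delta$, with $\Delta\perp W^\circ$, has $|\hat a|\le2a$.

Now apply (2) with the witness at scale $2a$, which changes $m$ only by a constant factor. Since $\langle G,W^\circ\rangle\ge0$ by Lemma 3(d), we get $m\lesssim\langle G,\Delta\rangle$. By (4) and Lemma 4, $\|G_{22}\|\lesssim\sqrt{d(m+d\log^2d)}$. Since $\operatorname{rank}\Delta_{22}\le d_e$,
$$m\lesssim\big(\|G_{\rm off}\|_{\rm F}+\sqrt{d_e}\,\|G_{22}\|\big)\|\Delta\|_{\rm F}\lesssim d_ed\log d\ \|\Delta\|_{\rm F}.$$
Thus $\|\Delta\|_{\rm F}\gtrsim\log^{-109}d$, and Lemma 2 gives $R(\hat W)\gtrsim(d_ed/n)\log^{-217}d$. ∎

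*Proof of Proposition 1.* (i) The law of the span is invariant under the action of $O(d)\times O(d)$ on matrices, which is irreducible. The expected orthogonal projection onto the span is therefore a scalar, and this scalar is at most $nL/d^2$. By Markov's inequality, every $W$ in the span satisfies $\langle W,W^\circ\rangle^2\lesssim(n/d^2)\|W\|_{\rm F}^2$. Apply Lemma 2.

(ii) The upper bound is (12) with $d_e=d$. For the lower bound, use the preceding construction with $d_e=d$, noting that $a\gtrsim\log^{108}d$. The feasible point has Frobenius norm at most $2a$, so the solution of (F-SVM) has $|\hat a|\le2a$. The witness argument is unchanged. ∎

### A.7 Proof of Lemma 1

In this section, constants may depend on the data and the trajectory. Index the constraints by $j=(i,l)$. Put $A_j=(x_{i,\mathrm{opt}(i)}-x_{il})z_i^\top$ and
$$\theta=\begin{pmatrix}K\\Q\end{pmatrix},\qquad\mu_j(\theta)=\langle A_j,KQ^\top\rangle,\qquad\mathcal S(y)=\sum_jy_j\begin{pmatrix}0&A_j\\A_j^\top&0\end{pmatrix}.$$
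The flow is $\dot\theta=\mathcal S(p)\theta$, where $p_j=-\partial\mathcal L/\partial\mu_j$. Its propagators preserve the form $\mathcal J=\operatorname{diag}(I_d,-I_d)$, so $K^\top K-Q^\top Q$ is conserved. Write $\mathcal E=\mathcal L-\mathcal L^*$.

*Step 1: there are finitely many multipliers.* Fix the labels and $d_e$. For a positive vector $b$, call $y$ a multiplier at $\theta$ if
$$\theta=\mathcal S(y)\theta,\qquad y_j(\mu_j(\theta)-b_j)=0\quad\text{for all }j.$$
Partition the semialgebraic set of such triples $(b,\theta,y)$ into finitely many smooth semialgebraic manifolds, on each of which the support of $y$ is constant. On each one, $d(\|\theta\|_{\rm F}^2/2)=\sum_jy_j\,db_j$, and hence $\sum_jdy_j\wedge db_j=0$.

By Sard's theorem, almost every $b$ is a regular value of the projection from each manifold. For such $b$, the last identity forces $dy=0$ along the fiber. Fibers have finitely many connected components, so only finitely many $y$ occur.

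Rescaling the token differences converts $b$ into the all-ones vector and preserves null sets. By Fubini's theorem, for almost every dataset, the set $\mathcal Y$ of multipliers with $b=\mathbf 1$ is finite. This holds simultaneously for all labelings and all $d_e$.

*Step 2: the normalized margin converges.* Assume $\mathcal E\to0$, so that $\mu=\min_j\mu_j\to\infty$. Expanding the softmax gives constants $c_j>0$ such that
$$p_j=c_je^{-\mu_j}(1+O(e^{-\mu})),\qquad\mathcal E=\sum_jc_je^{-\mu_j}(1+O(e^{-\mu})).$$
Let $\phi=-\log\mathcal E=\mu+O(1)$ and $\varrho=\|\theta\|_{\rm F}^2/2$. Then
$$\dot\varrho=2\sum_jp_j\mu_j=2\mathcal E(\phi+O(1)),\qquad \dot\phi=\|\dot\theta\|_{\rm F}^2/\mathcal E.$$
For large times we may use $s=\frac12\log\varrho$ as the time variable. With $u=\theta/\|\theta\|_{\rm F}$, these identities become
$$\frac{d\phi}{ds}=2(\phi+O(1))\big(1+\|du/ds\|_{\rm F}^2\big).$$
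Hence $\frac d{ds}\log\frac{\phi-C}\varrho\ge2\|du/ds\|_{\rm F}^2$. Since $\phi\lesssim\varrho$, the ratio $\varrho/\mu$ converges to some $v_\infty\in(0,\infty)$, and $\int^\infty\|du/ds\|_{\rm F}^2\,ds<\infty$.

*Step 3: the multipliers converge.* We have $d\theta/ds=\mathcal S(y)\theta$, where $y=\varrho p/\sum_jp_j\mu_j\ge0$ and $\sum_jy_j\to v_\infty$.

Consider any sequence of unit time windows tending to infinity. By Step 2, along a subsequence, $\theta/\sqrt\mu$ converges uniformly to a constant $\bar\theta$, and $y$ converges weakly. Pass to the limit in $du/ds=\mathcal S(y)u-u$, and note that $y_j\to0$ whenever $\mu_j(\bar\theta)>1$. The weak limit is thus a multiplier at $\bar\theta$ at almost every time.

The multipliers at $\bar\theta$ form a convex subset of the finite set $\mathcal Y$, so the weak limit is constant. The continuous function $s\mapsto\int_s^{s+1}y$ therefore has all its limit points in $\mathcal Y$, and so it converges to some $y^\infty\ge0$. Every weak limit equals $y^\infty$. It follows that the propagators over unit windows converge to $e^{\mathcal S(y^\infty)}$.

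*Step 4: the limit is dual feasible.* Let $\Lambda=\|\sum_jy_j^\infty A_j\|$, which is the largest eigenvalue of $\mathcal S(y^\infty)$. Let $\Phi(s)$ be the propagator from a fixed late time $s_0$.

Consider the cone of vectors whose component in the top eigenspace of $\mathcal S(y^\infty)$ is at least as long as the remainder. Late unit propagators preserve this cone, and multiply the length of the top component by at least $e^{\Lambda-o(1)}$. Hence $\|\Phi(s)\|\ge e^{(\Lambda-o(1))s}$.

The matrix $\Phi^\top\Phi$ preserves $\mathcal J$. So when $\|\Phi\|>1$, a top right singular vector $x$ of $\Phi$ satisfies $x^\top\mathcal Jx=0$. By the assumption on the initialization, the range of $\theta(s_0)$ contains a $d$-dimensional subspace on which $\mathcal J$ is positive definite. Since $\mathcal J$ has signature $(d,d)$, every nonzero vector orthogonal to this subspace has $x^\top\mathcal Jx<0$. By compactness, $\|x^\top\theta(s_0)\|\ge c$ for all unit vectors with $x^\top\mathcal Jx=0$. Therefore
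$$\sqrt2\,e^s=\|\Phi(s)\theta(s_0)\|_{\rm F}\ge c\|\Phi(s)\|,$$
and so $\Lambda\le1$.

Every feasible $W'$ now satisfies
$$\|W'\|_*\ge\Big\langle\sum_jy_j^\infty A_j,W'\Big\rangle\ge\sum_jy_j^\infty=v_\infty.$$
On the other hand, $W(t)/\mu(W(t))$ is feasible, and its nuclear norm is at most $\varrho/\mu\to v_\infty$. This proves (i).

*Step 5: proof of (ii).* Let $\sigma_{il}$ be the attention weights. The loss stays below its initial value, which is less than $1/n$, so every $\sigma_{i,\mathrm{opt}(i)}$ is bounded away from zero. We have
$$p_{il}=n^{-1}\gamma e^{-\gamma\sigma_{i,\mathrm{opt}(i)}}\sigma_{i,\mathrm{opt}(i)}\sigma_{il}>0,$$
and hence $\sum_jp_j\gtrsim\mathcal E$. Pairing with a feasible matrix gives $\|\sum_jp_jA_j\|_{\rm F}\gtrsim\mathcal E$. The conservation law gives $KK^\top\succeq cI_d$. Consequently
$$\dot{\mathcal E}\le-\Big\|K^\top\sum_jp_jA_j\Big\|_{\rm F}^2\le-c\,\mathcal E^2,$$
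so $\mathcal E\to0$. ∎
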